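# A short proof of strong duality for the generalized trust region subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract** The interval bounded generalized trust region subproblem (GTRS) asks for the infimum of a quadratic $q_0(x)$ subject to $\ell\le q_1(x)\le u$, where neither quadratic need be convex. Suppose that $q_1$ is not affine and that the relative interior constraint qualification of Pong and Wolkowicz holds. It is known that there is then no duality gap, that the semidefinite relaxation is exact, that the dual value is attained when finite, and that a Lagrange multiplier characterizes global optimality. We give a short, self-contained proof of these results. It compares the signs of two quadratics at four points of a line, and then uses the connectedness of the real line of multipliers. No separation theorem, $S$-lemma, rank bound, canonical form or semidefinite duality theorem is needed.

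## 1 Introduction

Our subject is the *interval bounded generalized trust region subproblem*

$$
\text{(GTRS)}\qquad
\begin{aligned}
p^*:=\inf\quad & q_0(x):=x^TAx-2a^Tx\\
\text{s.t.}\quad & \ell\le q_1(x):=x^TBx-2b^Tx\le u,
\end{aligned}
\tag{1.1}
$$

with real symmetric $n\times n$ matrices $A,B$, vectors $a,b\in\mathbb R^n$, and finite bounds $\ell\le u$. Both matrices may be indefinite, and $\ell=u$ is allowed.

The choice $B=I$, $b=0$, $\ell=0<u$ gives the classical trust region subproblem, whose global minimizers were characterized by Gay [3] and by Moré and Sorensen [5]. Under constraint qualifications, Moré [4] treated $\ell=u$, and Stern and Wolkowicz [10] treated $b=0$. Pong and Wolkowicz [9, Theorems 2.2 and 2.3] proved strong duality and characterized optimality for (1.1) itself. They assume that $B\ne0$, that the constraint qualification (2.6) below holds, that the problem is feasible and bounded below, and that its dual is feasible. Their proof perturbs the objective, applies Pataki's rank bound [7] separately for $\ell=u$ and $\ell<u$, passes to a limit, and invokes semidefinite duality.

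A second route goes through the $S$-lemma; see [8] for a survey. Wang and Xia [13] showed that $B\neq 0$ and the constraint qualification suffice. They distinguish cases according to the range of $q_1$ and the signs of the multipliers at the two bounds. These cases are settled by the classical $S$-lemma and by the $S$-lemma with equality of Xia, Wang and Sheu [14], whose proof uses homogenization and a further case analysis. Flores-Bazán and Opazo [2] obtain $S$-lemmas with equality from convexity theorems for the joint range of two quadratics, followed by separation of convex sets.

The work closest to ours is that of Nguyen and Sheu [6], whose results we cite as restated in [12, Theorem 4 and Lemma 5]. For quadratics $f,g$, with $g$ taking both signs, they show that the $S$-lemma with equality fails exactly when $\{g=0\}$ separates $\{f<0\}$, and that this forces $g$ to be affine. Their theorem can replace [14] in the second route. Since it concerns a single equality, the reduction from an interval to its end points is still required.

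In this note we prove the two theorems of [9] from first principles, assuming only $B\neq0$ and (2.6). All the difficulty lies in producing a multiplier, which takes two short steps.

1. For a fixed multiplier, the points where the Lagrangian is below $p^*$ all lie on one side of the level set of $q_1$ selected by that multiplier. This is seen from four points on a line (Lemma 2.2).
2. If every multiplier had such points, that side would be a locally constant function of the multiplier. But it is different near $+\infty$ and near $-\infty$ (Proposition 2.2).

The argument does not depend on whether $\ell=u$ or on the inertia of $B$, and it gives dual attainment together with the zero duality gap.

The results themselves are not new, and the ingredients have precedents. The statement of Lemma 2.2, and the recognition of its importance, are due to [6]. Restricting a pair of quadratics to a plane or a line goes back to Dines [1]; see also [2]. Connectedness arguments for finding a multiplier appear in Yuan's lemma [15] (see also [8]) and in the topological minimax approach of Tuy and Tuan [11]. Our contribution is the four-point proof of the lemma and its direct application to the two-sided Lagrangian. We have not seen this argument elsewhere.

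### 1.1 Outline

Section 2.1 sets up the dual problems and the semidefinite relaxation. Sections 2.2 and 2.3 contain routine facts about the assumptions and weak duality. The multiplier is constructed in Sect. 2.4, which can be read immediately after (2.2). The main theorems follow in Sect. 2.5, and Sect. 3 concludes.

### 1.2 Notation

For symmetric matrices, $C\succeq D$ and $C\succ D$ mean that $C-D$ is positive semidefinite and positive definite, respectively. The trace is written $\operatorname{tr}$. For real $\lambda$ we put $\lambda_+:=\max\{\lambda,0\}$ and $\lambda_-:=\max\{-\lambda,0\}$. The relative interior $\operatorname{ri}[\ell,u]$ is $(\ell,u)$ if $\ell<u$, and $\{\ell\}$ if $\ell=u$. We use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

## 2 Duality and optimality for GTRS

### 2.1 The dual problems and the relaxation

Let $s(\lambda)$ be the bound selected by the multiplier $\lambda\in\mathbb R$:

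$$
s(\lambda):=\begin{cases}\ell&\text{if }\lambda\ge0,\\ u&\text{if }\lambda<0.\end{cases}
$$

Then $\lambda s(\lambda)=\ell\lambda_+-u\lambda_-=\min\{\lambda\ell,\lambda u\}$. The Lagrangian of (1.1) is

$$
L(x,\lambda):=q_0(x)+\lambda_+\big(\ell-q_1(x)\big)+\lambda_-\big(q_1(x)-u\big),
\tag{2.1}
$$

or equivalently

$$
L(x,\lambda)=q_0(x)-\lambda\big(q_1(x)-s(\lambda)\big).
\tag{2.2}
$$

It is continuous and concave in $\lambda$. Hence the dual function $\varphi(\lambda):=\inf_xL(x,\lambda)$ is concave. Since $L(\cdot,\lambda)$ has Hessian $2(A-\lambda B)$, we have $\varphi(\lambda)=-\infty$ unless $A-\lambda B\succeq0$.

We consider the same four auxiliary problems as [9]. The Lagrangian dual and its restriction to definite pencils have the values

$$
d^*:=\sup\{\varphi(\lambda):A-\lambda B\succeq0\},\qquad
d^*_\succ:=\sup\{\varphi(\lambda):A-\lambda B\succ0\}.
\tag{2.3}
$$

The semidefinite relaxation and its dual have the values

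$$
p^*_{SDP}:=\inf\big\{\operatorname{tr}(AX)-2a^Tx:\ \ell\le\operatorname{tr}(BX)-2b^Tx\le u,\ X\succeq xx^T\big\},
\tag{2.4}
$$

$$
d^*_{DSDP}:=\sup\left\{\lambda s(\lambda)-\gamma:\ 
\begin{bmatrix}\gamma&-(a-\lambda b)^T\\-(a-\lambda b)&A-\lambda B\end{bmatrix}\succeq0\right\}.
\tag{2.5}
$$

### 2.2 Assumptions and their consequences

**Assumption 2.1**

1. $B\ne0$.
2. There are $\hat x$ and $\hat X\succ\hat x\hat x^T$ such that
$$
\operatorname{tr}(B\hat X)-2b^T\hat x\in\operatorname{ri}[\ell,u].
\tag{2.6}
$$

These are Items 1 and 3 of [9, Assumption 2.1]. The other three items are not assumed here. We use (2.6) only through the next lemma.

**Lemma 2.1** *Under Assumption 2.1, there are $\bar x,\bar y\in\mathbb R^n$ with*

$$
q_1(\bar x)>\ell\qquad\text{and}\qquad q_1(\bar y)<u.
\tag{2.7}
$$

*Moreover, GTRS is feasible.*

*Proof* Suppose that $q_1\le\ell$ everywhere. Then $B\preceq0$. Since $B\ne0$ and $Y:=\hat X-\hat x\hat x^T\succ0$, we have $\operatorname{tr}(BY)<0$. Thus

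$$
\operatorname{tr}(B\hat X)-2b^T\hat x=q_1(\hat x)+\operatorname{tr}(BY)<\ell,
$$

contrary to (2.6). So $\bar x$ exists, and $\bar y$ exists by the symmetric argument. The range of $q_1$ is an interval that lies neither entirely below $\ell$ nor entirely above $u$, so it meets $[\ell,u]$. ∎

### 2.3 Weak duality

The following facts are standard and need no assumption. We prove them to keep the note self-contained.

**Proposition 2.1** *We have*

$$
d^*_\succ\le d^*=d^*_{DSDP}\le p^*_{SDP}\le p^*.
\tag{2.8}
$$

*If $d^*$ is finite and attained, then so is $d^*_{DSDP}$.*

*Proof* The first inequality is immediate, and the last follows by taking $X=xx^T$.

By scaling and continuity, the matrix in (2.5) is positive semidefinite exactly when its quadratic form is nonnegative at all vectors $(1,x)$. Its value there is $\gamma+L(x,\lambda)-\lambda s(\lambda)$. So the constraint in (2.5) says that $\lambda s(\lambda)-\gamma\le\varphi(\lambda)$. This gives $d^*=d^*_{DSDP}$ and the claim about attainment.

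Finally, let $A-\lambda B\succeq0$, let $(x,X)$ be feasible in (2.4), and put $r:=\operatorname{tr}(BX)-2b^Tx\in[\ell,u]$. Then $\lambda(r-s(\lambda))\ge0$, so

$$
\begin{aligned}
\operatorname{tr}(AX)-2a^Tx&\ge\operatorname{tr}(AX)-2a^Tx-\lambda\big(r-s(\lambda)\big)\\
&=L(x,\lambda)+\operatorname{tr}\big((A-\lambda B)(X-xx^T)\big)\ \ge\ \varphi(\lambda).
\end{aligned}
$$

Hence $p^*_{SDP}\ge d^*$. ∎

### 2.4 Existence of a multiplier

We now come to the two steps described in the introduction.

**Lemma 2.2** *Let $f,g$ be real polynomials on $\mathbb R^n$ with $\deg f\le2$ and $\deg g=2$. Suppose that $f\ge0$ wherever $g=0$. Then $g$ is either positive throughout $\{f<0\}$ or negative throughout $\{f<0\}$.*

*Proof* By hypothesis, $g$ has no zero in $\{f<0\}$. Suppose that this set contains points $x,y$ with $g(x)>0>g(y)$. These strict inequalities survive small changes of $y$, and the quadratic part of $g$ is nonzero on a dense set. So we may assume that the quadratic part of $g$ does not vanish at $y-x$. Put

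$$
F(t):=f\big(x+t(y-x)\big),\qquad G(t):=g\big(x+t(y-x)\big).
$$

Then $G$ has degree exactly two and $G(0)>0>G(1)$. It therefore has one root $t_1\in(0,1)$ and one root $t_2\notin[0,1]$. Thus $F$ is negative at $0$ and $1$, and nonnegative at $t_1$ and $t_2$.

Now $F$ is not convex, because $t_1$ lies between $0$ and $1$. It is not concave, because $0$ or $1$ lies between $t_1$ and $t_2$. But a polynomial of degree at most two in one variable is convex or concave, a contradiction. ∎

**Proposition 2.2** *Suppose that $B\ne0$ and that there are points $\bar x,\bar y$ as in (2.7). Let $p\in\mathbb R$ satisfy $q_0(x)\ge p$ for every $x$ feasible for GTRS. Then there is $\lambda^*\in\mathbb R$ such that $L(x,\lambda^*)\ge p$ for all $x\in\mathbb R^n$.*

*Proof* Call $x$ a *witness* for $\lambda$ if $L(x,\lambda)<p$, and suppose that every $\lambda$ has a witness.

Fix $\lambda$. If $q_1(x)=s(\lambda)$, then $x$ is feasible and $L(x,\lambda)=q_0(x)\ge p$ by (2.2). So Lemma 2.2 applies to $f=L(\cdot,\lambda)-p$ and $g=q_1-s(\lambda)$. It shows that

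$$
\sigma(\lambda):=\operatorname{sign}\big(q_1(x)-s(\lambda)\big)\in\{-1,1\}
$$

is the same for all witnesses $x$ for $\lambda$.

The function $\sigma$ is locally constant. Indeed, by continuity, a witness $x$ for $\lambda$ is a witness for every $\mu$ near $\lambda$. If $\lambda\ne0$, then $s(\mu)=s(\lambda)$ for $\mu$ near $\lambda$. If $\lambda=0$, then $q_0(x)<p$, so $x$ is infeasible, and $q_1(x)-\ell$ and $q_1(x)-u$ have the same sign. In both cases $\sigma(\mu)=\sigma(\lambda)$.

Since $\mathbb R$ is connected, $\sigma$ is constant. However, by (2.2) and (2.7), $\bar x$ is a witness for all sufficiently large positive $\lambda$, and gives $\sigma(\lambda)=1$. Likewise $\bar y$ is a witness for all sufficiently negative $\lambda$, and gives $\sigma(\lambda)=-1$. This is a contradiction. ∎

### 2.5 Strong duality and optimality conditions

**Theorem 2.1** *Suppose that Assumption 2.1 holds.*

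(i) *The optimal values satisfy*

$$
d^*_\succ\le d^*=d^*_{DSDP}=p^*_{SDP}=p^*<+\infty.
\tag{2.9}
$$

(ii) *If GTRS is bounded below, then $d^*$ and $d^*_{DSDP}$ are attained.*

(iii) *If $d^*_\succ>-\infty$, then all five values in (2.9) coincide.*

*Proof* Lemma 2.1 gives (2.7) and $p^*<+\infty$. If $p^*=-\infty$, then all values in (2.8) are $-\infty$ and there is nothing more to prove. Otherwise, Proposition 2.2 with $p=p^*$ yields $\lambda^*$ with $\varphi(\lambda^*)\ge p^*$. In particular $A-\lambda^*B\succeq0$. Proposition 2.1 now gives $\varphi(\lambda^*)=d^*=p^*$, and with it (i) and (ii).

For (iii), choose $\hat\lambda$ with $A-\hat\lambda B\succ0$, so that $\varphi(\hat\lambda)$ is finite. For $0<t<1$, the point $\lambda_t:=(1-t)\lambda^*+t\hat\lambda$ satisfies $A-\lambda_tB\succ0$. By concavity,

$$
d^*_\succ\ge\varphi(\lambda_t)\ge(1-t)p^*+t\varphi(\hat\lambda).
$$

Letting $t\downarrow0$ gives $d^*_\succ\ge p^*$. ∎

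The optimality conditions follow in the usual way.

**Theorem 2.2** *Suppose that Assumption 2.1 holds. Then $x^*$ is a global minimizer of GTRS if and only if there is $\lambda^*\in\mathbb R$ such that*

$$
\begin{aligned}
&(A-\lambda^*B)x^*=a-\lambda^*b,\qquad A-\lambda^*B\succeq0,\\
&\ell\le q_1(x^*)\le u,\\
&\lambda^*_+\big(\ell-q_1(x^*)\big)=0,\qquad\lambda^*_-\big(q_1(x^*)-u\big)=0.
\end{aligned}
\tag{2.10}
$$

*Proof* For any feasible $x^*$ and any $\lambda^*$, (2.1) gives

$$
\varphi(\lambda^*)\le L(x^*,\lambda^*)\le q_0(x^*).
$$

The first inequality is an equality exactly when $x^*$ minimizes the quadratic $L(\cdot,\lambda^*)$, which is the first line of (2.10). The second is an equality exactly when the last line of (2.10) holds. So (2.10) says that $x^*$ is feasible and $\varphi(\lambda^*)=q_0(x^*)$.

If this holds, then $q_0(x^*)\le d^*\le p^*$, and $x^*$ is optimal. Conversely, if $x^*$ is optimal, then $p^*$ is finite, and Theorem 2.1 supplies $\lambda^*$ with $\varphi(\lambda^*)=p^*=q_0(x^*)$. ∎

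**Remark 2.1** Theorems 2.1 and 2.2 contain Theorems 2.2 and 2.3 of [9], respectively. Theorem 2.1(ii) also shows that, under Assumption 2.1, boundedness of GTRS implies feasibility of its dual. This was proved for $b=0$ in the appendix of [9] and left open for $b\ne0$; the question was answered in [13, 14]. For $\ell=u$, Proposition 2.2 is the case $B\neq0$ of the $S$-lemma with equality [14, Theorem 3].

**Example 2.1** The condition $B\ne0$ cannot simply be omitted. Take $n=1$, $q_0(x)=-x^2$, $q_1(x)=x$ and $[\ell,u]=[-1,1]$. Then (2.6) holds and $p^*=-1$, but $d^*=-\infty$. Here the polynomial $G$ in the proof of Lemma 2.2 is affine, and the fourth point $t_2$ does not exist.

## 3 Conclusion

For $B\ne0$ and under the constraint qualification (2.6), we have derived strong duality, exactness of the semidefinite relaxation and the global optimality conditions for GTRS by elementary means. The existence of the multiplier rests on two facts about the real line: a quadratic in one variable is convex or concave, and a locally constant function is constant.
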